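# Deterministic Identification With Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic identification (DI) capacity of an unconstrained discrete memoryless channel with $q$ distinct rows is $\log q$. It is achieved by a Hamming packing with a uniform input distribution. We ask whether the packing can be a linear code, or a coset of one, when the input alphabet is a given vector space over a finite field. Such codes always achieve half of the DI capacity, and the constant $\frac12$ is optimal: on an explicit family of binary-output channels, they achieve only $\frac12\log q+O(\log\log q)$ with any decoder. Furthermore, on every binary-output channel with distinct rows and a large input alphabet of prime-power size, they fall short of capacity under almost every labeling of the inputs. Under any labeling, their gap to capacity decays polynomially in the block length if and only if no row of the channel is a mixture of the other rows. The same condition characterizes the channels on which every codebook of positive relative distance can be identified, a property that Ahlswede and Cai asserted for all channels with distinct rows.

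## I. Introduction

In Shannon's transmission problem [1], the receiver has to recover the message. In the identification problem of Ahlswede and Dueck [2], the receiver has one message in mind, unknown to the sender, and only has to decide whether that message was sent. With a randomized encoder, the number of messages can be doubly exponential in the block length. With a deterministic encoder it is exponential, at a rate that is remarkably insensitive to noise.

JáJá [3] found that the deterministic identification (DI) capacity of a nondegenerate binary symmetric channel is one bit. For a discrete memoryless channel (DMC) with $q$ distinct rows, the value $\log q$ was stated in [2], [4]. Salariseddigh, Pereg, Boche, and Deppe [5] proved this formula and extended it to input constraints. Their codebook is a Hamming packing of small relative distance inside a type class. They close by quoting a stronger assertion of Ahlswede and Cai [4, Sec. VII]: if the rows are distinct, then *every* long codebook of minimum distance greater than $n\varepsilon$ has decoding sets with small errors.

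This raises the question of whether the packing can be a linear code. There is good reason to expect so. In transmission, coset codes achieve the mutual information of the uniform input [6], so they can miss capacity [7] only when that input is suboptimal. In identification the uniform input is optimal, and linear codes of small positive relative distance have rates close to $\log q$. The quoted assertion would settle the question at once.

In this paper, we show that the answer is negative and determine the worst-case loss. We consider DMCs with distinct rows and no input constraint. Whenever linear codes are discussed, the input alphabet is a fixed vector space, and cosets are allowed. Let $\mathbb C_{\rm lin}$ denote the largest DI rate of such codes under arbitrary decoding. Our main result is

$$
\inf_{W}\ \frac{\mathbb C_{\rm lin}(W)}{\mathbb C_{DI}(W)}=\frac12 . \tag{1}
$$

The infimum is approached by explicit channels with two outputs. On these channels, a linear code of rate slightly above half the capacity fails for almost all of its codewords.

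A strict loss is also typical for binary-output channels: it occurs under all but a fraction $2q^62^{-q/3}$ of the labelings of the inputs. Two further results hold regardless of the labeling. Say that a channel is in *convex position* if no row is a mixture of the others. The assertion of Ahlswede and Cai holds exactly for these channels. On them, linear codes of length $n$ come within $O(\log n/\sqrt n)$ of capacity. On every other channel the gap is at least of order $1/\log n$, and an example attains this order.

The geometric reason is that one decoding set must reject all the other codewords, and hence all their mixtures. Minimum distance separates a codeword from each competitor, but not from their convex hull. The type restriction in [5] removes the harmful competitors. A large linear code can be forced to contain them.

The converse proofs construct such mixtures. Approximate mixtures come from soft covering [8], [9], in the Fourier form used for smoothing linear codes [10]. This gives the $1/\log n$ bound. For a loss in capacity, we construct exact mixtures by making each nonzero dual word meet a vanishing Fourier coefficient. Annihilating characters one factor at a time is a known device for zero sums and additive bases [11], [12]. A logarithmic loss appears in the additive basis problem as well [13], and was recently removed by Keevash [14]. We do not use that theorem, since we need a probability distribution with a prescribed output law. Our argument rests on a count of the *leading words* of a linear code (Lemma 9).

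## II. Definitions and Related Works

### A. Notation

Logarithms are to base 2, and $H_2$ is the binary entropy function. We write $Pf=\sum_yP(y)f(y)$. The weight $|u|$ of a word is its number of nonzero letters. The support of a subspace of words is the union of the supports of its elements.

Let $p$ be a prime. On a space $E=\mathbb F_p^{m}$, put $\chi_u(b)=\exp(2\pi i\,u\cdot b/p)$ and $\hat f(u)=\sum_bf(b)\chi_u(b)$. Let $G$ be a set of positions, and let $L\le E^G$ be a subspace with dual $D$. Orthogonality of characters gives the Poisson formula

$$
|D|\sum_{c\in L}\ \prod_{t\in G}f_t(c_t)=\sum_{u\in D}\ \prod_{t\in G}\hat f_t(u_t). \tag{2}
$$

For $B\subseteq G$, the projection of $L$ onto $B$ is denoted by $L|_B$. The shortened code $L_B\le E^B$ consists of the words of $L$ that vanish outside $B$. Its dual is $D|_B$. In particular, shortening does not increase the codimension.

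### B. Channel Description

A DMC is a stochastic matrix $W:\mathcal X\to\mathcal Y$ between finite alphabets, with $q=|\mathcal X|\ge2$. We write $W_a=W(\cdot|a)$ for a letter, and $W_x=\prod_tW_{x_t}$ for a word. The rows $W_a$ are assumed to be distinct, so the channel is reduced in the sense of [5]. There is no input constraint.

In statements about linear codes, $q=p^m$ and $\mathcal X=\mathbb F_p^m$. The *labeling*, that is, the bijection between the rows and the vectors, is part of the channel.

### C. Coding

**Definition 1.** An $(n,\lambda_1,\lambda_2)$ DI code consists of a codebook $\mathcal U\subseteq\mathcal X^n$ and sets $\mathcal D_x\subseteq\mathcal Y^n$, $x\in\mathcal U$, such that

$$
W_x(\mathcal D_x)\ge1-\lambda_1,\qquad W_c(\mathcal D_x)\le\lambda_2\quad\text{for all }c\in\mathcal U\setminus\{x\}.
$$

Its rate is $\frac1n\log|\mathcal U|$. The DI capacity $\mathbb C_{DI}(W)$ is the supremum of the rates attainable for all $\lambda_1,\lambda_2>0$ and all large $n$.

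**Definition 2.** A codebook is *linear* if it is a coset of an $\mathbb F_p$-subspace of $\mathcal X^n$. Let $R_n(\lambda_1,\lambda_2)$ be the largest rate of an $(n,\lambda_1,\lambda_2)$ DI code with a linear codebook, and let $\mathbb C_{\rm lin}(W)$ be the corresponding capacity.

This class contains all $\mathbb F_q$-linear codes and their cosets. The decoding sets are unrestricted. From now on, $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$.

### D. Related Work

**Theorem 1** (see [2], [4], [5]). *A DMC with $q$ distinct rows has $\mathbb C_{DI}(W)=\log q$.*

Vorobyev et al. [15] achieve this capacity with explicit concatenated codes. The concatenation is not required to be linear over the input alphabet. Colomer et al. [16], [17] treat general input alphabets and error exponents. In their typicality-based construction, a packing is thinned to a subcode of almost constant output entropy, which plays the role of the type restriction in [5]. Liu et al. [18] study the gap to capacity on the binary symmetric channel. We know of no earlier upper bound on $\mathbb C_{\rm lin}$ other than $\log q$.

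## III. Main Results: General Channels

### A. Convex Position

**Definition 3.** A word $x\in\mathcal U$ is *hidden* in $\mathcal U$ if $W_x$ is a convex combination of the distributions $W_c$, $c\in\mathcal U\setminus\{x\}$. A codebook is in *convex position* if it has no hidden word. The channel is in convex position if the length-one codebook $\mathcal X$ is.

If $x$ is hidden, then $W_x(\mathcal D)\le\max_{c\ne x}W_c(\mathcal D)$ for every set $\mathcal D$. Thus, no decoding set for $x$ has errors summing to less than one.

**Theorem 2.**

1. *If $W$ is in convex position, then for every $\varepsilon,\lambda_1,\lambda_2$ and all large $n$, every $\mathcal U\subseteq\mathcal X^n$ of minimum distance greater than $n\varepsilon$ is the codebook of an $(n,\lambda_1,\lambda_2)$ DI code.*
2. *Otherwise, there are $\varepsilon,\kappa>0$ such that for all large $n$, some $\mathcal U\subseteq\mathcal X^n$ of minimum distance greater than $n\varepsilon$ has $\lambda_1+\lambda_2\ge1-2^{-\kappa n}$ under every choice of decoding sets.*

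*Remark 1.* The assertion in [4, Sec. VII] therefore fails for every binary-output channel with at least three distinct rows. Theorem 1 is not affected, since its proof in [5] needs the assertion only within a type class.

### B. Capacity Theorems

**Theorem 3.** *For all $\lambda_1,\lambda_2$,*

$$
\lim_{n\to\infty}R_n(\lambda_1,\lambda_2)=\mathbb C_{\rm lin}(W)=\sup_{k,\ \mathcal A}\ \frac1k\log|\mathcal A|, \tag{3}
$$

*where the supremum is over linear codebooks $\mathcal A\subseteq\mathcal X^k$ in convex position. Moreover, $\mathbb C_{\rm lin}(W)\ge\frac12\log q$.*

Section IV shows that the constant $\frac12$ is optimal. The upper bounds use the following notions.

**Definition 4.** A distribution $\nu$ on $\mathcal X$ *simulates* the letter $a$ if $\nu(a)=0$ and $\sum_b\nu(b)W_b=W_a$. Its *spectrum* is

$$
S(\nu)=\Big\{u\in\mathcal X:\ \sum_b\nu(b)\chi_u(b)W_b\ne0\Big\}.
$$

The letter $a$ is *$\theta$-simulable* if there is a random distribution $\nu$, taking finitely many values and always simulating $a$, such that $\Pr(u\in S(\nu))\le\theta$ for every $u\ne0$.

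**Theorem 4.** *Suppose that there is a letter $a$ such that every $u\ne0$ lies outside the spectrum of some distribution simulating $a$. Then there is $\delta>0$ such that in every linear codebook of length $n$ and rate greater than $\log q-\delta$, all but a fraction $2^{-\delta n}$ of the words are hidden. In particular, $\mathbb C_{\rm lin}(W)<\mathbb C_{DI}(W)$.*

**Corollary 5.** *Fix any $q=p^m$ distinct distributions on $\{0,1\}$ as the rows of a channel. Then $\mathbb C_{\rm lin}<\mathbb C_{DI}$ under all but a fraction $2q^62^{-q/3}$ of the labelings.*

The next result holds under every labeling.

**Theorem 6.** *Fix $\lambda_1,\lambda_2$.*

1. *If $W$ is in convex position, then $\log q-R_n=O(\log n/\sqrt n)$.*
2. *Otherwise, there is $\kappa>0$ such that $\log q-R_n\ge\kappa/\log n$ for all large $n$.*

Two examples illustrate the second case.

**Example 1.** Let $\mathcal X=\mathbb F_2^4$ and $\mathcal Y=\{0,1\}$. Suppose that $W(1|b)>W(1|0000)$ exactly for

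$$
b\in\{1000,\ 0100,\ 0010,\ 0001,\ 1100\}.
$$

Neither these five letters nor the other ten nonzero letters lie in an affine hyperplane. Hence, for $u\neq0$, each of the sets $\{b:u\cdot b=0\}$ and $\{b:u\cdot b=1\}$ contains letters of both kinds, and so carries a distribution simulating $0000$. The average of these two distributions has $u$ outside its spectrum. By Theorem 4, $\mathbb C_{\rm lin}<4=\mathbb C_{DI}$.

**Example 2.** Let $\mathcal X=\mathbb F_2^2$ and $\mathcal Y=\{0,1\}$, with

$$
W(1|00)<W(1|01)<W(1|10)<W(1|11).
$$

Appendix B shows that $2-R_n=\Theta(1/\log n)$. Thus, the order in Theorem 6(2) cannot be improved, and convex position is not necessary for $\mathbb C_{\rm lin}=\mathbb C_{DI}$.

### C. Achievability Proof

#### The Codebook

We use the Gilbert–Varshamov argument over an inner code.

**Lemma 7.** *Let $\mathcal A\subseteq\mathcal X^k$ be linear and $0<\varepsilon\le\frac12$. There is a linear $\mathcal U\subseteq\mathcal A^N$ whose words differ pairwise in more than $N\varepsilon$ blocks, with*

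$$
\log|\mathcal U|\ge N\big((1-\varepsilon)\log|\mathcal A|-H_2(\varepsilon)\big)-\log p .
$$

*Proof.* By translation, we may assume that $\mathcal A$ is a subspace. At most $V=2^{NH_2(\varepsilon)}|\mathcal A|^{N\varepsilon}$ words have at most $N\varepsilon$ nonzero blocks. Take the least $r$ with $p^r>V$, and impose $r$ independent uniformly random linear equations. Each nonzero word satisfies them with probability $p^{-r}$, so some choice excludes all nonzero words counted by $V$. Finally, $p^r\le pV$. ∎

#### Decoding and Error Analysis

**Lemma 8.** *Let $\mathcal A\subseteq\mathcal X^k$. Suppose that functions $f_a:\mathcal Y^k\to[-1,1]$ satisfy*

$$
W_af_a-W_bf_a\ge\eta>0\qquad\text{for all distinct }a,b\in\mathcal A. \tag{4}
$$

*Then every $\mathcal U\subseteq\mathcal A^N$ of block distance at least $N\varepsilon$ has decoding sets with both errors at most $\exp(-N\eta^2\varepsilon^2/8)$.*

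*Proof.* To identify $x=(x_1,\dots,x_N)$, the decoder accepts when

$$
\sum_tf_{x_t}(y_t)\ge\sum_tW_{x_t}f_{x_t}-\tfrac12N\eta\varepsilon .
$$

The mean of the left side exceeds the threshold by $N\eta\varepsilon/2$ when $x$ is sent. It falls below the threshold by at least that amount when another codeword is sent. Hoeffding's inequality gives the claim. ∎

If $\mathcal A$ is in convex position, the separating hyperplane theorem provides functions satisfying (4) for some $\eta>0$. Taking $\mathcal A=\mathcal X$ proves Theorem 2(1). Combining this choice with Lemma 7, for $\varepsilon=C/\sqrt n$ and a large constant $C$, proves Theorem 6(1).

For a general linear $\mathcal A$ in convex position, take $N=\lfloor n/k\rfloor$ and pad the codewords with constant letters. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\frac1k\log|\mathcal A|$ is achievable. Conversely, every DI codebook is in convex position, so $R_n$ never exceeds the supremum in (3). This proves (3).

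Finally, consider the repetition code $\mathcal A=\{(a,a):a\in\mathcal X\}$ and the functions

$$
f_a(y,y')=-\sum_{z\in\mathcal Y}\big(\mathbf 1\{y=z\}-W_a(z)\big)\big(\mathbf 1\{y'=z\}-W_a(z)\big).
$$

Under the input $(b,b)$, the mean of $f_a$ is $-\|W_b-W_a\|_2^2$, which is maximized only by $b=a$. Hence $\mathcal A$ is in convex position. Its rate is $\frac12\log q$, which completes the proof of Theorem 3. ∎

### D. Converse Proof: Exact Mixtures

Let $D\le\mathcal X^N$ be a subspace. Consider a sequence $u^{(1)},u^{(2)},\dots,u^{(k)}\in D$ whose supports cover all $N$ positions. Its *leading word* $z$ is defined by letting $z_t$ be the first nonzero letter among $u^{(1)}_t,u^{(2)}_t,\dots$. A leading word need not belong to $D$. Nevertheless, there are few of them.

**Lemma 9.** *A subspace $D\le\mathcal X^N$ of dimension $r$ has at most $p^r\binom{N+r}{r}^4$ leading words.*

The proof is given in Appendix A. Define

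$$
g(\rho)=(1+\rho)\log(1+\rho)-\rho\log\rho .
$$

This function is continuous and increasing, with $g(0)=0$ and $g(\rho)\le\log(e(1+\rho))$. Moreover, $\binom{N+r}{r}\le2^{Ng(r/N)}$.

**Lemma 10.** *Let $\mathcal U=x+L$ be linear, and suppose that $x$ is not hidden in $\mathcal U$. Let $G$ be a set of $N\ge1$ positions at which the letters of $x$ are $\theta$-simulable. If $L_G$ has codimension $r=\rho N$ in $\mathcal X^G$, then*

$$
\rho\log p+4g(\rho)\ge\log\frac1\theta . \tag{5}
$$

*Proof.* Let $D$ be the dual of $L_G$, so that $\dim D=r$. For each $t\in G$, draw $\nu_t$ independently, as in Definition 4 for the letter $x_t$. Fix a realization. Note that $0\in S(\nu_t)$.

We claim that for every nonempty $B\subseteq G$, there is a nonzero $u\in D|_B$ with $u_t\in S(\nu_t)$ for all $t\in B$. Suppose that this fails for some $B$, and define

$$
\mu(c)=\big|D|_B\big|\prod_{t\in B}\nu_t(x_t+c_t),\qquad c\in L_B .
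$$

Apply (2) to $L_B$ and $f_t(b)=\nu_t(x_t+b)W(y_t|x_t+b)$. The transform $\hat f_t$ vanishes outside $S(\nu_t)$, and $\hat f_t(0)=W(y_t|x_t)$. Only the zero dual word contributes, so

$$
\sum_{c\in L_B}\mu(c)\prod_{t\in B}W(y_t|x_t+c_t)=\prod_{t\in B}W(y_t|x_t). \tag{6}
$$

Summing over the outputs shows that $\mu$ is a probability distribution. Also, $\mu(0)=0$ because $\nu_t(x_t)=0$. Multiplying (6) by $\prod_{t\notin B}W(y_t|x_t)$ shows that $x$ is hidden. This contradiction proves the claim.

Now start with $B=G$. Take a word supplied by the claim, lift it to $u^{(1)}\in D$, and remove its support from $B$. Repeat until $B$ is empty. A position $t$ is removed at the first step $j$ with $u_t^{(j)}\ne0$, and at that step $u^{(j)}_t\in S(\nu_t)$. Hence, for every realization, $D$ has a leading word $z$ with

$$
z_t\in S(\nu_t)\qquad\text{for all }t\in G .
$$

All letters of a leading word are nonzero. For a fixed leading word, this event therefore has probability at most $\theta^N$. The union bound and Lemma 9 give

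$$
1\le p^r\binom{N+r}{r}^4\theta^N,
$$

which implies (5). ∎

*Proof of Theorem 4.* Since $W_a$ is a mixture of other rows, $q\ge3$. Choose $u\ne0$ uniformly, and then a distribution simulating $a$ whose spectrum omits $u$. This shows that $a$ is $\theta$-simulable with $\theta=1-\frac1{q-1}$. Let $\rho_0>0$ be the value that gives equality in (5), and set

$$
\delta=\min\Big\{\frac{\rho_0\log p}{2q},\ \frac1{4q^2}\Big\}.
$$

Let $\mathcal U$ be linear, of rate greater than $\log q-\delta$. Its codimension is less than $\rho_0n/(2q)$. By Lemma 10, every codeword containing the letter $a$ at least $n/(2q)$ times is hidden. On the other hand, Hoeffding's inequality gives

$$
\big|\{x\in\mathcal X^n:\ a\text{ occurs fewer than }n/(2q)\text{ times}\}\big|\le q^ne^{-n/(2q^2)}. \tag{7}
$$

Such words make up at most a fraction $2^{\delta n}e^{-n/(2q^2)}\le2^{-\delta n}$ of $\mathcal U$. ∎

*Proof of Corollary 5.* Choose the labeling uniformly. Let $a$ be the label of the row that has exactly $\lfloor(q-1)/2\rfloor$ rows with a larger probability of output 1. Put $\varphi(b)=W(1|b)-W(1|a)$ and $P=\{b:\varphi(b)>0\}$. The pair $(a,P)$ is uniform over

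$$
q\binom{q-1}{\lfloor(q-1)/2\rfloor}\ge2^{q-1}
$$

possibilities.

Suppose that the hypothesis of Theorem 4 fails for $a$ and some $u\ne0$. This means that the origin is outside the convex hull of the vectors

$$
\big(\varphi(b),\ \chi_u(b),\ \varphi(b)\chi_u(b)\big)\in\mathbb R\times\mathbb C^2,\qquad b\ne a .
$$

Hence there are $\alpha_0\in\mathbb R$ and $\alpha_1,\alpha_2\in\mathbb C$ with

$$
\operatorname{Re}\big(\alpha_1\chi_u(b)\big)+\varphi(b)\big(\alpha_0+\operatorname{Re}(\alpha_2\chi_u(b))\big)>0\qquad\text{for all }b\ne a .
$$

Define

$$
T_1=\{b:\operatorname{Re}(\alpha_1\chi_u(b))\le0\},\qquad T_2=\{b:\alpha_0+\operatorname{Re}(\alpha_2\chi_u(b))>0\}.
$$

Then $P\cap T_1=(T_1\cap T_2)\setminus\{a\}$.

A closed half circle contains at least $\lfloor p/2\rfloor$ of the $p$th roots of unity, so $|T_1|\ge q/3$. Thus, at most $q2^{2q/3}$ pairs $(a,P)$ are compatible with a given $(T_1,T_2)$. Both sets are preimages under $\chi_u$ of circular intervals of roots of unity, and there are at most $p^2$ such intervals. Hence there are at most $qp^4\le q^5$ choices of $(T_1,T_2)$. The failure probability is at most

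$$
q^5\cdot q2^{2q/3}\cdot2^{1-q}=2q^62^{-q/3}. \qquad∎
$$

### E. Converse Proof: Approximate Mixtures

Suppose that $W$ is not in convex position, say $W_a=\sum_b\pi(b)W_b$ for a distribution $\pi$ with $\pi(a)=0$. Let $\nu$ be the average of $\pi$ and the point mass at $a$. Identify $\operatorname{supp}\nu$ with a spanning subset of a vector space $E$ over a prime field, with $a$ corresponding to $0$. We use two such identifications below.

There is $\tau\in(0,1)$ such that

$$
\sum_y\Big|\sum_b\nu(b)\chi_u(b)W(y|b)\Big|\le\tau\qquad\text{for all }u\in E\setminus\{0\}. \tag{8}
$$

Indeed, some $b\in\operatorname{supp}\pi$ has $\chi_u(b)\ne1=\chi_u(a)$. Any $y$ with $W(y|b)>0$ also has $W(y|a)>0$, so the triangle inequality is strict for this $y$.

**Lemma 11.** *Let $L\le E^B$ have a dual $D$ with*

$$
|D|\le2^{|B|-1},\qquad \xi:=\sum_{u\in D\setminus\{0\}}\tau^{|u|}\le\tfrac14 .
$$

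*Suppose that a DI codebook contains a word $x$ equal to $a$ on $B$. Suppose also that it contains every word $x[c]$ obtained from $x$ by writing some $c\in L\cap(\operatorname{supp}\nu)^B$ on $B$. Then $1-\lambda_1-\lambda_2\le8\xi$.*

*Proof.* Put $\mu(c)=|D|\prod_{t\in B}\nu(c_t)$ for $c\in L$. By (2) and (8),

$$
\Big\|\sum_c\mu(c)W_{x[c]}-W_x\Big\|_1\le\xi .
$$

In particular, the total mass of $\mu$ is within $\xi$ of one. Since $\mu(0)=|D|2^{-|B|}\le\frac12$, the nonzero words have mass at least $\frac14$. Therefore,

$$
\tfrac14(1-\lambda_1-\lambda_2)\le\sum_c\mu(c)\big(W_x(\mathcal D_x)-W_{x[c]}(\mathcal D_x)\big)\le2\xi. \qquad∎
$$

*Proof of Theorem 2(2).* Identify $\operatorname{supp}\pi$ with the standard basis of a binary space $E$. Put

$$
\bar\tau=\frac{1+(|E|-1)\tau}{|E|}<1 .
$$

Choose $\delta\in(0,1)$ with $2^\delta\bar\tau<1$, and then $\varepsilon\in(0,\frac12)$ with $H_2(\varepsilon)+\varepsilon\log|E|<\delta$.

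Let $D$ be spanned by $\lfloor\delta n\rfloor$ independent uniform words of $E^n$, and let $L$ be its dual. As in Lemma 7, $L$ has minimum distance greater than $n\varepsilon$ with probability tending to one. Each nontrivial combination of the generators is uniform, so $\mathbb E\xi\le(2^\delta\bar\tau)^n$. For large $n$, some realization has both this distance and $\xi\le2(2^\delta\bar\tau)^n$. Apply Lemma 11 to $\mathcal U=L\cap(\operatorname{supp}\nu)^n$ and $x=(a,\dots,a)$. ∎

*Proof of Theorem 6(2).* Let $\mathcal U$ be a linear DI codebook of codimension $r$. We may assume that its rate exceeds $\log q-1/(4q^2)$. By (7), some $x\in\mathcal U$ equals $a$ on a set $G$ of at least $n/(2q)$ positions. Write $\mathcal U=x+L$.

Use the identification $b\mapsto b-a$, and let $E\le\mathcal X$ be the span of the image of $\operatorname{supp}\nu$. After choosing coordinates on $E$, let $D$ be the dual of $L_G\cap E^G$ in $E^G$. Then $\dim D\le r$. Put

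$$
d=\Big\lceil \frac{3\log n}{\log(1/\tau)}\Big\rceil .
$$

It suffices to prove that $r\ge|G|/d$ for large $n$.

Suppose otherwise. Choose an inclusion-minimal nonempty $B\subseteq G$ with $|B|>d\dim D|_B$, and write $D'=D|_B$ and $r'=\dim D'$. Every subspace $K\le D'$ satisfies

$$
|\operatorname{supp}K|\ge d\dim K. \tag{9}
$$

This is clear if the support is empty or equals $B$. Otherwise, minimality gives $|B\setminus\operatorname{supp}K|\le d(r'-\dim K)$, and (9) follows by subtraction.

We count the words of low weight by Karger's contraction argument [19], as adapted to codes by Khanna, Putterman, and Sudan [20]. Fix an integer $j\ge1$ and start with $K=D'$. While $\dim K>j$, choose a uniform position in $\operatorname{supp}K$, and replace $K$ by its subspace that vanishes there.

By (9), a given word of weight at most $jd$ is lost with probability at most $j/i$ in a step taken at dimension $i$. The dimension decreases at each step, so the word survives with probability at least

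$$
\prod_{i=j+1}^{r'}\Big(1-\frac ji\Big)\ge(mn)^{-j}.
$$

At most $p^j$ words survive. Hence $D'$ has at most $(pmn)^j$ words of weight at most $jd$. By (9), every nonzero word has weight at least $d$. Since $\tau^d\le n^{-3}$,

$$
\sum_{u\in D'\setminus\{0\}}\tau^{|u|}\le\sum_{j\ge1}(pmn)^{j+1}\tau^{jd}=O(1/n).
$$

Also, $|D'|=p^{r'}\le2^{dr'}\le2^{|B|-1}$ for large $n$. Lemma 11, applied to $L_B\cap E^B$, gives $1-\lambda_1-\lambda_2=O(1/n)$, a contradiction. ∎

## IV. The Quadratic Channel

We now construct channels on which the repetition code is essentially optimal. In view of Lemma 10, most letters should be $\theta$-simulable with $\theta\approx q^{-1/2}$. The construction uses the fact that, in characteristic 2, the trace of a quadratic polynomial is an affine function over $\mathbb F_2$ along every line.

### A. Channel Description

Let $h\ge10$, $F=\mathbb F_{2^h}$, and $s=\lceil\log h\rceil+5$, so that $s\le h-1$. Let $\operatorname{Tr}:F\to\mathbb F_2$ be the trace. Choose $\zeta_1,\dots,\zeta_s\in F$ that are linearly independent over $\mathbb F_2$, and let $\Omega$ be their span. The complement of a proper subspace spans $F$, so there is a basis $\omega_1,\dots,\omega_h$ of $F$ lying outside $\Omega$.

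The input alphabet is $\mathcal X=F^2\cong\mathbb F_2^{2h}$. We assign $s+3h$ bits $\beta_i(b)$ to each letter $b=(b_1,b_2)$. The first $s$ bits, called the *prefix*, are $\operatorname{Tr}(\zeta_ib_1b_2)$. The remaining bits are

$$
\operatorname{Tr}(\omega_ib_1b_2),\quad\operatorname{Tr}\big(\omega_i(b_1b_2+b_1)\big),\quad\operatorname{Tr}\big(\omega_i(b_1b_2+b_2)\big),\qquad1\le i\le h. \tag{10}
$$

The *quadratic channel* has output alphabet $\{0,1\}$ and

$$
W(1|b)=\sum_{i=1}^{s+3h}2^{-i}\beta_i(b).
$$

The bits in (10) determine $b_1b_2$, $b_1b_2+b_1$, and $b_1b_2+b_2$, and therefore determine $b$. Hence the rows are distinct, and $\mathbb C_{DI}(W)=2h$.

### B. Main Result: Quadratic Channel

**Theorem 12.** *The quadratic channel satisfies*

$$
h\le\mathbb C_{\rm lin}(W)\le h+6\log h+23 .
$$

*More precisely, in every linear codebook of length $n$ and rate greater than $h+6\log h+23$, all but a fraction $2^{-n/h}$ of the words are hidden.*

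Letting $h\to\infty$ and using Theorem 3 yields (1).

### C. Converse Proof

Call a letter *outer* if its prefix is all zeros or all ones, and *inner* otherwise. For $\omega\in F$ and $u\in F^2$, define

$$
e_{\omega,u}(b)=(-1)^{\operatorname{Tr}(\omega b_1b_2+u_1b_1+u_2b_2)} .
$$

Multiplying these functions adds their indices. The functions $e_{0,u}$ are the characters of $\mathcal X$, and we index spectra accordingly. The indicator of a given prefix has the form

$$
2^{-s}\Big(1+\sum_{\omega\in\Omega\setminus\{0\}}\pm e_{\omega,0}\Big). \tag{11}
$$

**Lemma 13.** *Every inner letter is $\theta$-simulable with $\theta=512\,h^22^{-h}$.*

*Proof.* Choose $\alpha_0,\alpha_1\in F$ independently and uniformly, and consider the line

$$
\Lambda=\{(z,\alpha_1z+\alpha_0):z\in F\}.
$$

Since $\operatorname{Tr}(v^2)=\operatorname{Tr}(v)$, we have

$$
\sum_{b\in\Lambda}e_{\omega,u}(b)=\pm\sum_{z\in F}(-1)^{\operatorname{Tr}(wz)},\qquad w=\sqrt{\omega\alpha_1}+\omega\alpha_0+u_1+u_2\alpha_1 .
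$$

The sum vanishes unless $w=0$. If $\omega\ne0$, then $w$ is uniform given $\alpha_1$. If $\omega=0$ and $u_2\ne0$, it is again uniform. If only $u_1$ is nonzero, then $w\ne0$. Thus,

$$
\Pr\Big(\sum_{b\in\Lambda}e_{\omega,u}(b)\ne0\Big)\le2^{-h}\qquad\text{whenever }(\omega,u)\ne(0,0). \tag{12}
$$

Call $\Lambda$ *good* if the sum of $e_{\omega,0}$ over $\Lambda$ vanishes for all $\omega\in\Omega\setminus\{0\}$. By (12), this has probability at least $1-2^{s-h}\ge\frac12$. We condition on this event. By (11), every prefix occurs on a good line.

Let $a$ be inner. If $b$ has the all-zero prefix and $b'$ has the all-one prefix, then

$$
W(1|b)<W(1|a)<W(1|b').
$$

Hence some mixture $\nu$ of the uniform distributions on these two prefix classes of $\Lambda$ simulates $a$.

Let $\Gamma_0$ consist of $(0,0)$ and the $3h$ indices $(\omega,v)$ of the bits in (10), and put

$$
\Gamma=(\Omega\times\{0\})+\Gamma_0 .
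$$

For each output $y$, the function $\nu(b)W(y|b)$ vanishes off $\Lambda$. On $\Lambda$, it is a linear combination of the functions $e_{\omega,v}$ with $(\omega,v)\in\Gamma$. Therefore, $u\in S(\nu)$ requires

$$
\sum_{b\in\Lambda}e_{\omega,v+u}(b)\ne0\qquad\text{for some }(\omega,v)\in\Gamma .
$$

Since $\omega_i\notin\Omega$, every nonzero element of $\Gamma$ has $\omega\ne0$. Thus, for $u\ne0$, none of the indices $(\omega,v+u)$ is zero. Applying (12), with a factor of two for the conditioning, we obtain

$$
\Pr(u\in S(\nu))\le2\cdot2^s(3h+1)2^{-h}\le512\,h^22^{-h}. \qquad∎
$$

It remains to control the positions that carry outer letters. Denote this set of positions in a word $x$ by $O(x)$.

**Lemma 14.** *Let $x$ be uniform on a coset of $L\le\mathcal X^n$. With probability at least $1-2^{-n/h}$,*

$$
\dim L|_{O(x)}\le(h+s)|O(x)|+n. \tag{13}
$$

*Proof.* For $\omega\ne0$, summing first over $b_1$ gives $\big|\sum_{b\in\mathcal X}e_{\omega,u}(b)\big|=2^h$. The indicator of an affine $\mathbb F_2$-subspace $A\subseteq\mathcal X$ is an average of characters with signs. Hence $\big|\sum_{b\in A}e_{\omega,0}(b)\big|\le2^h$. By (11), if $\dim A\ge h+s$, then a uniform letter of $A$ is outer with probability at most

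$$
2\big(2^{-s}+2^h/|A|\big)\le2^{2-s}.
$$

Call a sequence of positions $t_1<\dots<t_j$ *free* if each position increases the dimension of the projection of $L$ onto the preceding ones by at least $h+s$. Given the preceding letters in such a sequence, $x_{t_i}$ is uniform on an affine subspace of dimension at least $h+s$. Take $j=\lceil n/h\rceil$. The probability that $O(x)$ contains a free sequence of length $j$ is at most

$$
\binom nj2^{(2-s)j}\le(4eh\,2^{-s})^j\le2^{-n/h}.
$$

Suppose that there is no such sequence. Scan $O(x)$ in increasing order, selecting a position whenever it extends the free sequence selected so far. Fewer than $n/h$ positions are selected, and each contributes at most $2h$ to the dimension. Given the selected positions, each other position contributes less than $h+s$. The total is at most $(h+s)|O(x)|+(h-s)n/h$, which gives (13). ∎

*Proof of Theorem 12.* The lower bound follows from Theorem 3. For the upper bound, let $\mathcal U=x+L$, where $x$ satisfies (13) and is not hidden. Let $G$ be the complement of $O(x)$.

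If $G$ is nonempty, apply Lemmas 10 and 13. Since $\rho\le2h$, we have $g(\rho)\le\log(3eh)$, and so

$$
\rho\ge h-2\log h-9-4\log(3eh)\ge h-6\log h-22 .
$$

Thus, $\dim L_G\le(h+6\log h+22)|G|$, which also holds when $G$ is empty. Since $s\le6\log h+22$, we conclude that

$$
\log|\mathcal U|=\dim L_G+\dim L|_{O(x)}\le n(h+6\log h+23).
$$

At any larger rate, every codeword satisfying (13) is therefore hidden. Lemma 14 completes the proof. ∎

## V. Summary and Discussion

For unconstrained DMCs with distinct rows and a fixed vector-space labeling, linear codes achieve at least half of the DI capacity, and no larger fraction holds for all such channels. The obstruction is that the output law of a codeword can be a mixture of the output laws of the others. At the level of single letters, this obstruction decides whether minimum distance suffices for identification, and whether linear codes approach capacity at polynomial speed.

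The type restriction in [5] is thus an essential part of that construction. If $x$ and $c$ have the same type, then

$$
\sum_t\langle W_{x_t},W_{x_t}-W_{c_t}\rangle=\frac12\sum_t\|W_{x_t}-W_{c_t}\|_2^2 .
$$

Hence the decoder of Lemma 8, with $f_a=W_a$, works for a packing inside one type class. Starting from a linear packing of rate close to $\log q$, one can keep its largest type class and obtain a DI code at a cost of $O(\log n)$ bits. On the quadratic channel with large $h$, an expurgation that preserves linearity costs almost half of all the bits.

The two capacities also depend on the channel in different ways. The DI capacity only records which rows are equal. By (3), the linear capacity is determined by the linear dependencies among the labeled rows, since these determine the dependencies among their tensor products. In particular, it is unchanged when the output is passed through an invertible stochastic matrix, however noisy.

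Two questions remain open. We have no single-letter expression for (3), even for the ternary-input channel with rows $(1,0)$, $(\frac12,\frac12)$, and $(0,1)$. We also do not know whether some channel has $\mathbb C_{\rm lin}<\mathbb C_{DI}$ under every labeling. Theorem 6 shows that, outside convex position, no labeling avoids a block length that is exponential in the inverse gap to capacity.

## Appendix A: Proof of Lemma 9

If $r=0$, there are no leading words, so assume that $r\ge1$. Each of the $N$ positions consists of $m$ scalar coordinates. Write $\operatorname{pos}(b)$ for the position containing the scalar coordinate $b$.

An *information set* is a set $I$ of $r$ scalar coordinates onto which $D$ projects bijectively. Its *profile* records how many of its elements lie in each position. There are at most $\binom{N+r}{r}$ profiles. For each profile that occurs, fix one representative information set.

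**Step 1: Describing a leading word.** Let $z$ be the leading word of $u^{(1)},u^{(2)},\dots$, and let $\ell(t)$ be the first index $j$ with $u^{(j)}_t\ne0$. Put $\ell(b)=\ell(\operatorname{pos}(b))$. The sum $\sum_{b\in I}\ell(b)$ depends only on the profile of $I$. Hence some representative $I$ maximizes it over all information sets.

For $b\in I$, let $v^b\in D$ be the word that equals 1 at $b$ and 0 on $I\setminus\{b\}$. If $v^b$ is nonzero at a scalar coordinate $b'\notin I$, then replacing $b$ by $b'$ gives another information set. By maximality,

$$
v^b_t\ne0\quad\Longrightarrow\quad\ell(t)\le\ell(b). \tag{14}
$$

Define

$$
K_t=\{\operatorname{pos}(b):b\in I,\ v^b_t\ne0\},\qquad M_t=\{j\in K_t:\ell(j)=\ell(t)\}.
$$

The sets $K_t$ depend only on $I$.

Expand $u^{(\ell(t))}$ in the basis $(v^b)$ and evaluate it at position $t$. The terms with $\ell(b)<\ell(t)$ vanish by (14). The terms with $\ell(b)>\ell(t)$ have coefficient zero, by the definition of $\ell$. In the remaining terms, the coefficient is the scalar coordinate $z(b)$ of $z$. Therefore,

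$$
z_t=\sum_{b\in I:\ \operatorname{pos}(b)\in M_t}z(b)\,v^b_t. \tag{15}
$$

Thus, $z$ is determined by $I$, the $r$ scalars $(z(b))_{b\in I}$, and the family $(M_t)$. Since $z_t\ne0$, the set $M_t$ is nonempty. By (14), it is exactly the set of minimizers of $\ell$ on $K_t$.

**Step 2: Counting the families of minimizers.** Fix $I$, and let $J=\operatorname{pos}(I)$. It remains to show that there are at most $\binom{N+r}{r}^3$ families $(M_t)$. These families correspond to faces of a Minkowski sum of simplices (cf. [21]), and we count them directly.

Choose $j_t\in M_t$ for every $t$. Form a graph on $J$ with an edge directed from $j_t$ to each other element of $M_t$. Choose a spanning forest of the underlying undirected graph, keeping the directions of its edges. Record three multisets on $J$:

- the $N$ elements $j_t$;
- the tails of the forest edges;
- the heads of the forest edges.

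The last two have size at most $|J|$. Since $|J|\le\min\{N,r\}$, each multiset has at most $\binom{N+r}{r}$ possible values.

We claim that the record determines $(M_t)$. Suppose that a function $\ell'$, with minimizer sets $M'_t$, choices $j'_t$, and its own forest, gives the same record. The first multiset yields

$$
\sum_t\ell'(j_t)=\sum_t\ell'(j'_t)=\sum_t\min_{K_t}\ell' .
$$

Hence $j_t\in M'_t$ for every $t$.

It follows that $\ell'(\text{head})-\ell'(\text{tail})\ge0$ on every edge of the forest for $\ell$. The sum of these differences depends only on the last two multisets. It therefore equals the corresponding sum over the forest for $\ell'$, which is zero. So $\ell'$ is constant on each component of the forest for $\ell$.

The set $M_t$ lies in the component of $j_t$, and hence $M_t\subseteq M'_t$. By symmetry, $M_t=M'_t$. Multiplying the numbers of choices for $I$, the scalars, and the record gives $p^r\binom{N+r}{r}^4$. ∎

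## Appendix B: Proof for Example 2

The lower bound on $2-R_n$ is Theorem 6(2). For the upper bound, let $\psi(b)$ be the affine function of $W(1|b)$ with $\psi(01)=-1$ and $\psi(10)=1$. The sign of $\psi(b)$ is determined by the first bit of $b$. Put

$$
\Delta=\min\{|\psi(00)|,|\psi(11)|\}-1>0,\qquad\Psi=\max_b|\psi(b)| .
$$

Let $\mathcal A\le\mathcal X^k$ consist of the words whose first bits sum to zero, so that $\log|\mathcal A|=2k-1$. Fix $x\in\mathcal A$, and let $T$ be the set of positions where $x_t\in\{01,10\}$. Write $\psi_t(c)=\operatorname{sign}(\psi(x_t))\,\psi(c_t)$, and define

$$
\Phi_x(c)=K^2\sum_{t\notin T}\psi_t(c)-K\prod_{t\in T}\psi_t(c)+\sum_{t\in T}\psi_t(c),
$$

where $K=\max\{1,(2\Psi^k+2k\Psi+1)/\Delta\}$. We claim that $\Phi_x(x)-\Phi_x(c)\ge1$ for every $c\in\mathcal A\setminus\{x\}$. There are three cases.

1. The word $c$ differs from $x$ outside $T$. The first sum decreases by at least $\Delta$, so the difference is at least $K^2\Delta-2K\Psi^k-2k\Psi\ge1$.
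2. The word $c$ agrees with $x$ outside $T$, but has a letter $00$ or $11$ in $T$. The parity check makes the product positive, and hence at least $1+\Delta$. The difference is at least $K\Delta-2k\Psi\ge1$.
3. The word $c$ agrees with $x$ outside $T$, and has only the letters $01$ and $10$ in $T$. The product equals 1, and the last sum decreases by at least 2.

The function $\psi(b)$ is the mean under $W_b$ of a fixed function of the output. The outputs are independent, and no position occurs twice in a monomial of $\Phi_x$. Hence $\Phi_x(c)=W_cf_x$ for a function $f_x$ bounded by $2^{O(k)}$. After normalization, (4) holds with $\eta=2^{-O(k)}$.

Apply Lemmas 7 and 8 with $\varepsilon=1/k$, $N=\lfloor n/k\rfloor$, and $k=\lfloor\kappa\log n\rfloor$. For a sufficiently small constant $\kappa>0$, both errors tend to zero. The rate is $2-O(1/k)=2-O(1/\log n)$. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

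[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] J. JáJá, "Identification is easier than decoding," in *Proc. FOCS*, 1985.

[4] R. Ahlswede and N. Cai, "Identification without randomization," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[5] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over channels with power constraints," arXiv:2010.04239.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968, Ch. 6.

[7] R. Ahlswede, "Group codes do not achieve Shannon's channel capacity for general discrete channels," *Ann. Math. Statist.*, vol. 42, 1971.

[8] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[9] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

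[10] T. Debris-Alazard, L. Ducas, N. Resch, and J.-P. Tillich, "Smoothing codes and lattices: Systematic study and new bounds," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[11] W. R. Alford, A. Granville, and C. Pomerance, "There are infinitely many Carmichael numbers," *Ann. of Math.*, vol. 139, 1994.

[12] J. Nagy, P. P. Pach, and I. Tomon, "Additive bases, coset covers, and non-vanishing linear maps," arXiv:2111.13658.

[13] N. Alon, N. Linial, and R. Meshulam, "Additive bases of vector spaces over prime fields," *J. Combin. Theory Ser. A*, vol. 57, 1991.

[14] P. Keevash, "A proof of the Additive Basis Conjecture," arXiv:2612.28575.

[15] I. Vorobyev, C. Deppe, L. Torres-Figueroa, and H. Boche, "Deterministic identification: From theoretical analysis to practical identification codes," in *Proc. IEEE ISIT*, 2024.

[16] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates," arXiv:2402.09117.

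[17] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Rate-reliability tradeoff for deterministic identification," arXiv:2502.02389.

[18] Z. Liu, L. Yao, G. Yan, Z. Ma, and Z. Hu, "Reliability-dependent scaling laws of deterministic identification over binary symmetric channels," arXiv:2608.03282.

[19] D. R. Karger, "Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm," in *Proc. SODA*, 1993.

[20] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," in *Proc. SODA*, 2024.

[21] A. Postnikov, "Permutohedra, associahedra, and beyond," *Int. Math. Res. Not.*, 2009.
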